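# Resolution-Free Orbit Embeddings via Perfect Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbit embedding represents an input by averaging its kernel features over a distribution on a group of transformations. In practice the average is replaced by finitely many transformations, and the known uniform guarantee for these embeddings needs their number to grow with the input dimension. We determine, for every connected Lie group, whether this growth can be avoided. If the Lie algebra is perfect, then for every smooth compactly supported density, $\varepsilon^{-2-o(1)}$ positively weighted transformations reproduce the embedding within $\varepsilon$. The same transformations work for all inputs, all actions and all invariant kernels, and the exponent $2$ is optimal. If the Lie algebra is not perfect, finite sets cannot reach arbitrary accuracy. For images, pooling over rotations, translations and scalings has no resolution-free approximation, while pooling over the larger affine group has one.

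## 1 Introduction

A useful representation should ignore small nuisance transformations of its input. Averaging features over transformed copies of the input is a basic way to achieve this [2, 18]. Raj, Kumar, Mroueh, Fletcher and Schölkopf [20] draw the transformation from a density $q$ on a group $G$, and embed the resulting distribution on the orbit into a reproducing kernel Hilbert space (RKHS). A non-uniform $q$ makes the invariance local, and it allows non-compact groups such as the affine group.

The cost of this method is proportional to the number $r$ of transformations that stand in for $q$. The uniform convergence theorem of [20] asks for $r$ of order at least $d/\varepsilon^2$ for inputs in $\mathbb R^d$, and reducing $r$ is posed there as a direction for future work.

We start from the fact that an image is a function on the plane, and $d$ only records how finely it was sampled. Neither $G$ nor $q$ depends on $d$. Can one finite list of transformations replace $q$ at every resolution? For a fixed input, Monte Carlo sampling has error about $r^{-1/2}$ in any dimension. The difficulty is uniformity, since a fine texture may resonate with the chosen transformations.

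The answer depends on one algebraic property. A Lie algebra $\mathfrak g$ is *perfect* if $[\mathfrak g,\mathfrak g]=\mathfrak g$, and we call a connected Lie group perfect if its Lie algebra is. Rotations and rigid motions in dimension at least three form perfect groups. So do the area-preserving affine maps and the projective maps of the plane. Translations, planar rotations and similarities do not.

**Contributions:** For every perfect group, compact or not, we construct $\varepsilon^{-2-o(1)}$ transformations that approximate local pooling in operator norm in all unitary representations at once. The density enters only through the weights. We show that the exponent is optimal, and that no other connected Lie group admits arbitrarily accurate finite approximations. We then turn to images with the Gaussian kernel. Uniform approximation is impossible for the pooling distributions in both image experiments of [20], and it becomes possible on the full affine group.

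## 2 Formulation

Throughout, $G$ is a connected Lie group of dimension $p\ge1$ with left Haar measure $dg$. We identify a density $q$ with the measure $q\,dg$. The norms $\|\cdot\|_{C^m}$ are defined by a fixed basis of left-invariant vector fields.

### 2.1 Orbit embeddings and unitary representations

A *setting* consists of an action of $G$ on a set $X$ and a positive definite kernel $k$ on $X$ such that
$$k(x,x)\le1,\qquad k(gx,gy)=k(x,y),\qquad g\mapsto k(gx,y)\ \text{is continuous}.$$
The main example is the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/2}$ under a continuous orthogonal action on a Hilbert space. For a finite signed measure $\sigma$ on $G$, put
$$\mu_\sigma[x]=\int_G k(gx,\cdot)\,d\sigma(g),\qquad k_\sigma(x,y)=\langle\mu_\sigma[x],\mu_\sigma[y]\rangle .$$
Then $\mu_q$ and $k_q$ are the orbit embedding and the local invariant kernel of [20].

For a strongly continuous unitary representation $\pi$, write $\pi(\sigma)=\int\pi(g)\,d\sigma(g)$. Define
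$$\|\sigma\|_*=\sup_\pi\|\pi(\sigma)\|.$$
This norm is at most the total variation and is submultiplicative under convolution. It does not increase under push-forward by a continuous homomorphism. We write $\lambda$ for the left regular representation on $L^2(G)$.

**Lemma 2.1.** *The supremum of $\|\mu_\sigma[x]\|$ over all settings and inputs equals $\|\sigma\|_*$. For the Gaussian kernel on the unit ball of real $L^2(G)$, we have $\sup_x\|\mu_\sigma[x]\|\ge e^{-1/2}\|\lambda(\sigma)\|$.*

*Proof.* See Appendix.

### 2.2 Features from finitely many transformations

A *rule* of size $r$ is a probability measure $\nu=\sum_{i=1}^r a_i\delta_{g_i}$. We study
$$r(q,\varepsilon)=\text{the least size of a rule }\nu\text{ with }\|\nu-q\|_*\le\varepsilon,$$
which is infinite if there is no such rule. By Lemma 2.1, such a rule satisfies, in every setting,
$$\sup_x\|\mu_\nu[x]-\mu_q[x]\|\le\varepsilon,\qquad \sup_{x,y}|k_\nu(x,y)-k_q(x,y)|\le2\varepsilon .$$

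If $z$ is a random Fourier or Nyström feature map for $k$, the corresponding features for $k_\nu$ are $\sum_i a_i z(g_ix)$. These are the features of [20] with weights $a_i$ in place of $1/r$. The transformations can still be applied to the templates in advance.

## 3 Theory

Theorem 3.1 constructs rules on perfect groups. Theorem 3.2 shows that neither its exponent nor its hypothesis can be improved.

### 3.1 Uniform Convergence

**Theorem 3.1 (Resolution-free rules).** *Let $G$ be perfect and let $K\subset G$ be compact. There is an integer $m$, and for every $\beta>0$ a constant $C$, with the following property. For every $\varepsilon\in(0,1)$ there are*
$$r\le C\varepsilon^{-2-\beta}$$
*elements $g_1,\dots,g_r\in K$ and numbers $c_1,\dots,c_r>0$ such that*
$$\Big\|\sum_{i=1}^r c_i\,q(g_i)\,\pi(g_i)-\int_G q(g)\pi(g)\,dg\Big\|\le\varepsilon\,\|q\|_{C^m}$$
*for every strongly continuous unitary representation $\pi$ and every smooth function $q$ supported in $K$.*

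*Proof.* See Appendix.

The proof has three stages. Hecke operators on three-dimensional simple subgroups give rules of polynomial size for one particular density. Correlated products of their elements then give a rule of nearly optimal size, which approximates a smooth function that we do not prescribe. Finally, we make that function positive on $K$ and divide it out of the weights.

### 3.2 Lower Bounds

**Theorem 3.2.** *Let $G$ be any connected Lie group, $q$ any probability density, and $\nu$ a rule of size $r$.*

*(a) We have $\|\lambda(\nu-q)\|\ge r^{-1/2}$.*

*(b) If $G$ is not perfect, then $\|\lambda(\nu-q)\|\ge\frac12\|\lambda(q)\|>0$, whatever the value of $r$.*

*Proof.* See Appendix.

By Lemma 2.1, both obstructions already occur for the Gaussian kernel.

**Corollary 3.3 (Dichotomy).** *Let $q$ be a probability density on a connected Lie group $G$. Then $r(q,\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $G$ is perfect. If $G$ is perfect and $q$ is smooth with compact support, then*
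$$\varepsilon^{-2}\le r(q,\varepsilon)\le\varepsilon^{-2-o(1)}\qquad(\varepsilon\to0).$$

*Proof.* See Appendix.

**Remarks:**

**(1)** The elements $g_i$ in Theorem 3.1 do not depend on $q$. The amount of locality can therefore be tuned by changing the weights, without transforming the templates again.

**(2)** Compact support can be relaxed. Suppose that $q$ is a sum of left translates of smooth functions $q_j\ge0$ supported in $K$, and that $n_j=\|q_j\|_{C^m}$ satisfies $\sum_j n_j^{2/3}<\infty$. Apply Theorem 3.1 to $q_j$ with accuracy $\varepsilon n_j^{-1/3}$ if this is less than $1$, and discard $q_j$ otherwise. The total error is $O(\varepsilon)$ and the total size is $O(\varepsilon^{-2-\beta})$.

### 3.3 Generalization Bounds

Let $V$ be an $L$-Lipschitz loss, and let $\mathcal E(f)=\mathbb E\,V(yf(x))$ for labels $y\in\{\pm1\}$. One deterministic rule serves every measurable setting and every data distribution.

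**Corollary 3.4.** *Let $\nu$ be a rule with $\|\nu-q\|_*\le\varepsilon$. Let $\hat f$ minimize the empirical risk on $N$ independent examples over the ball of radius $B$ in the RKHS of $k_\nu$. With probability at least $1-\delta$,*
$$\mathcal E(\hat f)-\inf_{\|f\|_{k_q}\le B}\mathcal E(f)\le LB\varepsilon+O\Big(LB\sqrt{\log(2/\delta)/N}\Big).$$

*Proof.* See Appendix.

## 4 Observations on Images

Let $X$ be the set of real functions $x\in L^2(\mathbb R^2)$ that are supported in the unit disc and have $\|x\|\le1$. It contains pixel images of every resolution. As in [20], an affine map $g(u)=Au+b$ acts unitarily by
$$(gx)(u)=|\det A|^{-1/2}x(g^{-1}u),$$
and we use the Gaussian kernel on $L^2(\mathbb R^2)$.

The area-preserving affine group $SA(2)=SL_2(\mathbb R)\ltimes\mathbb R^2$ is perfect, so Theorem 3.1 applies to it. The group $\mathrm{Aff}^+(2)$ of affine maps with $\det A>0$ is not perfect, and neither is its subgroup of similarities. On images these last two groups behave in opposite ways.

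**Theorem 4.1.**

*(a) Let $q$ be a smooth compactly supported probability density on $\mathrm{Aff}^+(2)$. For every $\varepsilon\in(0,1)$ there is a rule $\nu$ of size at most $C_q\varepsilon^{-6}$ with $\sup_{x\in X}\|\mu_\nu[x]-\mu_q[x]\|\le\varepsilon$.*

*(b) Let $q$ be a probability distribution on the similarities $u\mapsto au+b$ of $\mathbb C=\mathbb R^2$ under which $a$ has no atoms. There is $c_q>0$ such that every rule $\nu$ on the similarities has $\sup_{x\in X}\|\mu_\nu[x]-\mu_q[x]\|\ge c_q$.*

*Proof.* See Appendix.

Part (b) covers the rotations used for Rotated MNIST in [20], and the rotations, translations and scalings used there for CIFAR-10. Pixel images are dense in $X$, so every fixed rule for these distributions fails on some image on a fine enough grid. Part (a) shows that pooling over shears as well removes the obstruction. These are worst-case statements, and we report no experiments.

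## 5 Related Work

**Sparse Group Averaging.** The uniform bounds in [18, 20] use independent samples and grow with the input dimension. For uniform averaging over a finite group, $O(\varepsilon^{-2}\log|G|)$ random elements suffice in all representations. This goes back to Alon and Roichman [1] and was developed for learning by Tahmasebi, Weber and Jegelka [22, 23]. Klintebäck, Ortner and Silberman [15] study the cost of data augmentation for equivariant models.

**Spectral Gaps in Lie Groups.** Lubotzky, Phillips and Sarnak [16] obtained optimal rules for Haar measure on $SO(3)$, and Oh [19] treated other compact simple groups. Chou, Lau and Rosenblatt [7] studied the approximation of convolution operators on compact groups by finite sums of translations. The closest non-compact results are the restricted spectral gap theorems of Bourgain and Yehudayoff [5] for $SL_2(\mathbb R)$, and of Boutonnet, Ioana and Salehi Golsefidy [6] for simple Lie groups. They give finite sets near the identity whose average contracts high frequencies. In [6] these sets can be taken inside a prescribed dense subgroup with algebraic entries, which we do not attempt. Theorem 3.1 covers all perfect groups, approximates a prescribed density, and has the optimal exponent. Lemma A.2 is a vector-valued form of the usual unfolding argument for Hecke points [8, 10].

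**Bias Amplification.** Lemma A.4 is a simplified form of the wide replacement walk of Ben-Aroya and Ta-Shma [4] and Ta-Shma [21]. Jeronimo, Mittal, Roy and Wigderson [14] extended that walk to operators. Together with a spectral gap, their theorem already gives $\varepsilon^{-2-o(1)}$ for Haar measure on a compact semisimple group. That deduction uses the fact that Haar measure is unchanged by convolution, which fails for a local density. The subtraction and reweighting steps in our proof address this.

## 6 Concluding Remarks

Local pooling on a connected Lie group can be replaced by finitely many transformations, uniformly over all settings, exactly when the group is perfect. Uniformity then costs only a factor $\varepsilon^{-o(1)}$ over the Monte Carlo count for a single input.

Our rules are designed, and their weights are unequal. We do not know whether independent samples from $q$ have the same property. We have not estimated the constants, and the bound deteriorates polynomially as $q$ concentrates. Removing $\beta$ from Theorem 3.1 and finding the best exponent in Theorem 4.1(a) also remain open.

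## Appendix

### Proof of Lemma 2.1

In any setting, the maps $k(x,\cdot)\mapsto k(gx,\cdot)$ extend to a strongly continuous orthogonal representation $\pi$ on the RKHS, and $\mu_\sigma[x]=\pi(\sigma)k(x,\cdot)$. Complexification preserves operator norms, so $\|\mu_\sigma[x]\|\le\|\sigma\|_*$. For the reverse inequality, take $X$ to be the unit ball of a unitary representation, with $k=\mathrm{Re}\langle\cdot,\cdot\rangle$.

For the Gaussian kernel and an orthogonal action,
$$\|\mu_\sigma[x]\|^2=e^{-\|x\|^2}\iint e^{\langle gx,g'x\rangle}d\sigma(g)\,d\sigma(g')=e^{-\|x\|^2}\sum_{j\ge0}\frac1{j!}\Big\|\int(gx)^{\otimes j}d\sigma(g)\Big\|^2. \tag{1}$$
Keeping only the term $j=1$ gives the second claim. ∎

### Proof of Theorem 3.1

We need four lemmas. The first allows us to change weights.

**Lemma A.1.** *For every compact $K\subset G$ there are $m$ and $C$ such that $\|u\sigma\|_*\le C\|u\|_{C^m}\|\sigma\|_*$ for every smooth $u$ supported in $K$ and every finite signed measure $\sigma$.*

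*Proof.* The Fourier algebra $A(G)$ consists of the functions $u(g)=\langle\lambda(g)\xi,\xi'\rangle$, with norm $\inf\|\xi\|\|\xi'\|$. It is a Banach space, its norm dominates the supremum norm, and it contains $C_c^\infty(G)$ [9]. By the closed graph theorem, there are $m,C$ with $\|u\|_{A(G)}\le C\|u\|_{C^m}$ for all smooth $u$ supported in $K$. The lemma now follows from
$$\langle\pi(u\sigma)v,w\rangle=\langle(\pi\otimes\lambda)(\sigma)\,v\otimes\xi,\ w\otimes\xi'\rangle .\qquad∎$$

**Hecke bounds.** We use the following published estimates. Let $(H,\Gamma)$ be $(SO(3),\{e\})$ or $(SL_2(\mathbb R),SL_2(\mathbb Z))$. Normalize Haar measure so that $\Gamma\backslash H$ has volume one, and let $\ell\equiv1\pmod4$ be prime.

In the first case, let $S_\ell$ be the $\ell+1$ rotations given by the integer quaternions of norm $\ell$ with odd positive real part. In the second case, let $S_\ell$ consist of the matrices $M/\sqrt\ell$ with $M$ integral and $\det M=\ell$. In both cases $S_\ell$ is a union of $\ell+1$ cosets $\Gamma\gamma$. The operator
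$$T_\ell F(\Gamma x)=\frac1{\ell+1}\sum_{\Gamma\gamma\subset S_\ell}F(\Gamma\gamma x)$$
satisfies
$$\Big\|T_\ell F-\int F\Big\|_2\le C\ell^{-1/5}\|F\|_2\qquad\text{for all }F\in L^2(\Gamma\backslash H). \tag{2}$$
For $SO(3)$, the stronger bound $2\sqrt\ell/(\ell+1)$ is proved in [16, 17] on $L^2(S^2)$, which contains every irreducible representation of $SO(3)$. For $SL_2(\mathbb R)$, (2) holds with any exponent below $1/4$ in place of $1/5$ [8, 11]. Expansion in an orthonormal basis extends (2) to Hilbert space valued $F$.

**Lemma A.2.** *Let $\widetilde H$ be the universal cover of $H$. Every neighborhood of the identity in $\widetilde H$ supports a smooth compactly supported probability density $\rho$ with the following property. For all large primes $\ell\equiv1\pmod 4$, there is a rule $\nu_\ell$ in $\operatorname{supp}\rho$ of size $O(\ell^2)$ with $\|\nu_\ell-\rho\|_*=O(\ell^{-1/5})$.*

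*Proof.* Take a small, symmetric, relatively compact neighborhood $U$ of the identity such that $U^2$ injects into $H$ and $U$ injects into $\Gamma\backslash H$. Identify $U^2$ with its image in $H$. Fix a smooth probability density $f$ with compact support in $U$, and put
$$\rho(g)=\int f(gx)f(x)\,dx,\qquad \nu'_\ell=\frac1{\ell+1}\sum_{\gamma\in S_\ell\cap U^2}\rho(\gamma)\,\delta_\gamma .$$

Let $\pi$ be a unitary representation of $\widetilde H$. For a vector $v$, define $F_v(\Gamma x)=f(x)\pi(x)^{-1}v$ for $x\in U$, and $F_v=0$ elsewhere. Then $\|F_v\|_2=\|f\|_2\|v\|$. For $x,y\in U$ we have
$$\langle\pi(y)^{-1}v,\pi(x)^{-1}w\rangle=\langle v,\pi(yx^{-1})w\rangle.$$
Taking $y=\gamma x$ in the first line below and $y=gx$ in the second gives
$$\langle T_\ell F_v,F_w\rangle=\frac1{\ell+1}\sum_{\gamma\in S_\ell\cap U^2}\int f(\gamma x)f(x)\,dx\ \langle v,\pi(\gamma)w\rangle=\langle v,\pi(\nu'_\ell)w\rangle,$$
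$$\Big\langle\int F_v,\int F_w\Big\rangle=\iint f(gx)f(x)\,\langle v,\pi(g)w\rangle\,dx\,dg=\langle v,\pi(\rho)w\rangle .$$
By (2), $\|\nu'_\ell-\rho\|_*\le C\|f\|_2^2\,\ell^{-1/5}$.

The trivial representation shows that $\nu'_\ell$ has mass $1+O(\ell^{-1/5})$, so we may normalize it. For $SO(3)$ it has at most $\ell+1$ atoms. For $SL_2(\mathbb R)$ its atoms come from integer matrices with entries $O(\sqrt\ell)$, of which there are $O(\ell^2)$. ∎

**Lemma A.3.** *Let $G$ be perfect. There are a smooth compactly supported probability density $\rho$ on $G$ and constants $c,C$ with the following property. For every $\eta\in(0,1)$ there is a list $(\gamma_y)_{y\in\mathbb Z_M}$ in $\operatorname{supp}\rho$ with*
$$M\le C\eta^{-c},\qquad\Big\|\frac1M\sum_y\delta_{\gamma_y}-\rho\Big\|_*\le\eta .$$

*Proof.* Let $\mathfrak a$ be the linear span of all subalgebras of $\mathfrak g$ isomorphic to $\mathfrak{so}(3)$ or $\mathfrak{sl}_2(\mathbb R)$. It is invariant under automorphisms, so it is an ideal. Every real simple Lie algebra contains such a subalgebra, attached to a root in the compact case and to a restricted root otherwise [13]. Hence $\mathfrak a$ contains every simple factor of a Levi subalgebra of $\mathfrak g$. The quotient $\mathfrak g/\mathfrak a$ is then both solvable and perfect, so it is zero.

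Choose such subalgebras $\mathfrak h_1,\dots,\mathfrak h_n$ spanning $\mathfrak g$, and integrate their inclusions to homomorphisms $\iota_j:\widetilde H_j\to G$. The map
$$(h_1,\dots,h_n)\mapsto\iota_1(h_1)\cdots\iota_n(h_n)$$
is a submersion near the identity. Take densities $\rho_j$ from Lemma A.2 whose product is supported in that region. The push-forward of this product is
$$\rho=(\iota_1)_*\rho_1*\cdots*(\iota_n)_*\rho_n,$$
and it is therefore a smooth compactly supported density.

Replace each $\rho_j$ by its rule from Lemma A.2. By telescoping, we obtain a rule of size $O(\ell^{2n})$ within $O(\ell^{-1/5})$ of $\rho$. Choose a prime $\ell\equiv1\pmod4$ of order $\eta^{-5}$ that makes this error at most $\eta/2$. Finally, round the weights to multiples of $1/M$ with sum one. Some $M=O(\ell^{2n}/\eta)$ makes the rounding error at most $\eta/2$ in total variation. ∎

**Lemma A.4.** *Let $s\ge2$ and $b,M\ge1$ be integers, let $\theta\in(0,1)$, and put $D=\lceil4\theta^{-2}\log(5M^s)\rceil$. There is a list $\mathcal W$ of $M^sD^{sb}$ words in $\mathbb Z_M^{sb}$ with the following property. If $(A_y)_{y\in\mathbb Z_M}$ are contractions on a Hilbert space whose average $\bar A$ has norm at most $\theta^s$, then*
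$$\big\|\mathbb E_{w\in\mathcal W}\,A_{w_1}A_{w_2}\cdots A_{w_{sb}}\big\|\le(5^s\theta^{s-1})^b .$$

*Proof.* Let $Y=\mathbb Z_M^s$. By Hoeffding's inequality [12], the average of a nontrivial character over $D$ independent uniform elements of $Y$ exceeds $\theta$ in modulus with probability at most $4e^{-D\theta^2/4}$. By a union bound, there is a list $\mathcal A$ of $D$ elements on which every nontrivial character has average at most $\theta$ in modulus.

The words are indexed by $y\in Y$ and $a_1,\dots,a_{sb}\in\mathcal A$. The letter $w_j$ is the $i$-th coordinate of $y+a_1+\dots+a_j$, where $i\in\{1,\dots,s\}$ and $i\equiv j\pmod s$.

Consider Hilbert space valued functions on $Y$, with the $L^2$ norm of the uniform probability measure. Let $B_i$ multiply the value at $y$ by $A_{y_i}$. Let $P$ be the average of the translations by $\mathcal A$, and let $J$ be the average of all translations. By Fourier expansion, $E=P-J$ has norm at most $\theta$.

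Apply $(PB_1PB_2\cdots PB_s)^b$ to a constant function $v$, and average over $y$. The result is $\mathbb E_wA_{w_1}\cdots A_{w_{sb}}v$. It therefore suffices to show that $\|PB_1\cdots PB_s\|\le5^s\theta^{s-1}$.

Expand each $P$ as $J+E$. The $s+1$ terms with at most one $J$ each have norm at most $\theta^{s-1}$. Every other term contains a factor
$$J\,B_i\,E\,B_{i+1}\cdots E\,B_l\,J,\qquad 1\le i\le l<s .$$
If each $E$ here is replaced by any translation, this factor becomes $\bar A^{\,l-i+1}J$, because the coordinates $y_i,\dots,y_l$ are independent and uniform. Each $E$ is a signed combination of translations with total weight at most $2$. Hence the factor has norm at most $2^s\theta^s$, and the remaining factors of the term are contractions. Summing over the terms gives
$$\|PB_1\cdots PB_s\|\le(s+1)\theta^{s-1}+4^s\theta^s\le5^s\theta^{s-1}.\qquad∎$$

We now prove the theorem. A perfect group is unimodular, since its modular function is a homomorphism to an abelian group. Take $m$ from Lemma A.1 and $\rho$ from Lemma A.3. Fix integers $s\ge2$ and $b\ge1$, put $t=sb$, and let $\theta\in(0,\frac12]$.

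Below, the exponents $c$ depend only on $G$ and $K$. The constants $C$ may also depend on $s$ and $b$, but not on $\theta$.

**Step 1: A small rule close to a smooth function.** Apply Lemma A.3 with $\eta=\theta^s/2$, so that $M\le C\theta^{-cs}$. Rescale a fixed bump in exponential coordinates to obtain a smooth probability density $\varphi$ of width $\kappa$ with
$$\|\varphi\|_{C^j}\le C_j\kappa^{-p-j},\qquad\|\rho-\rho*\varphi\|_1\le C\kappa .$$
Take $\kappa$ to be a small constant times $\theta^s$, so that the last quantity is at most $\theta^s$.

For any $\pi$, the operators $A_y=\frac12\pi(\gamma_y)(I-\pi(\varphi))$ are contractions. Their average has norm at most $\eta+\frac12\|\rho-\rho*\varphi\|_1\le\theta^s$. The list $\mathcal W$ of Lemma A.4 does not depend on $\pi$. So the signed measure
$$\sigma=\mathbb E_{w\in\mathcal W}\ \delta_{\gamma_{w_1}}*(\delta_e-\varphi)*\cdots*\delta_{\gamma_{w_t}}*(\delta_e-\varphi)$$
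satisfies
$$\|\sigma\|_*\le C\theta^{(s-1)b}. \tag{3}$$

Expand the product and write $\sigma=W-R$, where
$$W=\mathbb E_{w\in\mathcal W}\,\delta_{\gamma_{w_1}\cdots\gamma_{w_t}}$$
is the term without $\varphi$. Each of the other $2^t-1$ terms is, up to sign, an average of convolutions $\alpha*\varphi*\alpha'$. Here $\alpha,\alpha'$ are probability measures supported in a compact set independent of $\theta$. Thus $R$ is a smooth function, supported in a compact set $K_t$ independent of $\theta$, and
$$\|R\|_{C^j}\le C\kappa^{-p-j}\quad(j\le m+1),\qquad\int R=1. \tag{4}$$
The last identity holds because $\sigma$ has total mass zero.

**Step 2: Making the function positive on $K$.** For $x\in K$, unimodularity gives
$$\int_{KK_t^{-1}}R(h^{-1}x)\,dh=1 .$$
By (4), the integrand is $C\kappa^{-p-1}$-Lipschitz in $h$, uniformly in $x\in K$. Partition $KK_t^{-1}$ into at most $C\kappa^{-p(p+1)}$ cells, each with diameter at most a small constant times $\kappa^{p+1}$. Let $\Lambda$ place the Haar measure of each cell at one of its points.

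Then $\Lambda$ is a positive measure of mass at most $C$. The smooth function $u=\Lambda*R$ is a Riemann sum for the integral above, so
$$u\ge\tfrac12\ \text{ on }K,\qquad\|u\|_{C^m}\le C\kappa^{-p-m}. \tag{5}$$

**Step 3: Reweighting.** Let $g_1,\dots,g_r$ be the atoms of $\Lambda*W$ that lie in $K$, and put
$$c_i=(\Lambda*W)(\{g_i\})/u(g_i)>0.$$
For any smooth $q$ supported in $K$,
$$\sum_i c_iq(g_i)\delta_{g_i}-q=\frac qu\,(\Lambda*W-u)=\frac qu\,(\Lambda*\sigma).$$
By (5), $q/u$ extends by zero to a smooth function supported in $K$, and
$$\|q/u\|_{C^m}\le C\kappa^{-m(p+m)}\|q\|_{C^m}.$$
Lemma A.1 and (3) now give
$$\Big\|\sum_i c_iq(g_i)\delta_{g_i}-q\Big\|_*\le C\theta^{(s-1)b-cs}\,\|q\|_{C^m}. \tag{6}$$

**Step 4: Counting.** Absorbing powers of $\log(1/\theta)$ into one factor $\theta^{-1}$, we have
$$r\le C\kappa^{-p(p+1)}M^sD^{sb}\le C\theta^{-2sb-cs^2}.$$
Choose $s$ with $2s/(s-1)<2+\beta$. Since $c$ does not depend on $b$, we can then choose $b$ so large that
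$$(s-1)b-cs>0,\qquad\frac{2sb+cs^2}{(s-1)b-cs}\le2+\beta .$$
Finally, choose $\theta$ so that $C\theta^{(s-1)b-cs}=\varepsilon$ in (6), enlarging $C$ if necessary to ensure $\theta\le\frac12$. Then $r\le C\varepsilon^{-2-\beta}$. ∎

### Proof of Theorem 3.2

Suppose that $x_n\in L^2(G)$ are bounded in norm, are supported in one compact set, and tend weakly to zero. Then
$$\|\lambda(q)x_n\|\to0. \tag{7}$$
Indeed, for continuous compactly supported $q$, convolution with $q$ is a Hilbert–Schmidt operator on functions with that support. The general case follows by approximating $q$ in $L^1$.

Write $\nu=\sum a_i\delta_{g_i}$, where we may assume that the $g_i$ are distinct.

**(a)** Let $x_n$ be the $L^2$-normalized indicators of shrinking neighborhoods of the identity. They tend weakly to zero. For large $n$ the functions $\lambda(g_i)x_n$ have disjoint supports, so $\|\lambda(\nu)x_n\|^2=\sum a_i^2\ge1/r$. Now use (7).

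**(b)** Since $\mathfrak g$ is not perfect, the universal cover $\widetilde G$ has a nonzero smooth homomorphism $\psi:\widetilde G\to\mathbb R$. Fix a continuous compactly supported $f$ on $G$. Let $K$ be a compact set containing $\operatorname{supp}f$ and all the sets $g_i\operatorname{supp}f$.

Using finitely many smooth local sections, choose a Borel lift $u\mapsto\tilde u$ of $K$ into a compact subset of $\widetilde G$. Put $\chi(u)=\psi(\tilde u)$, and fix lifts $\hat g_i$ of the $g_i$.

For $u\in\operatorname{supp}f$, the points $\widetilde{g_iu}$ and $\hat g_i\tilde u$ differ by an element of the discrete kernel of the covering, and this element lies in a fixed compact set. So the differences $\chi(g_iu)-\chi(u)$ take only finitely many values. By simultaneous Dirichlet approximation, there are $t_n\to\infty$ with $e^{it_nv}\to1$ for each of these values $v$.

Put $x_n=e^{it_n\chi}f$. Then
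$$\|\lambda(\nu)x_n-e^{it_n\chi}\lambda(\nu)f\|\to0 .$$
Since $\psi$ is a submersion, $\chi$ pushes Haar measure on $K$ forward to an absolutely continuous measure on $\mathbb R$. By the Riemann–Lebesgue lemma, $x_n$ tends weakly to zero. Hence (7) gives $\|\lambda(\nu-q)\|\,\|f\|\ge\|\lambda(\nu)f\|$. As $f$ was arbitrary,
$$\|\lambda(\nu-q)\|\ge\|\lambda(\nu)\|\ge\|\lambda(q)\|-\|\lambda(\nu-q)\| .\qquad∎$$

### Proofs of Corollaries 3.3 and 3.4

Let $G$ be perfect and let $q$ be smooth with compact support. Theorem 3.1 gives a positive measure with $O(\varepsilon^{-2-\beta})$ atoms within $\varepsilon/2$ of $q$. By the trivial representation, its mass is within $\varepsilon/2$ of one. Normalizing it therefore gives a rule within $\varepsilon$ of $q$. An arbitrary density is an $L^1$ limit of smooth compactly supported ones, which gives finiteness in general. Theorem 3.2 supplies the converse and the lower bound. This proves Corollary 3.3.

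The ball of radius $B$ in the RKHS of $k_\nu$ consists of the functions $\langle w,\mu_\nu[\cdot]\rangle$ with $\|w\|\le B$, and likewise for $q$. Functions with the same $w$ differ by at most $B\varepsilon$ everywhere, so the two optimal risks differ by at most $LB\varepsilon$. The ball for $k_\nu$ is uniformly bounded by $B$ and has Rademacher complexity at most $B/\sqrt N$. The standard bound for empirical risk minimization with a Lipschitz loss [3] gives the remaining term of Corollary 3.4. ∎

### Proof of Theorem 4.1

**(a)** Constants here depend only on $q$. Write $g=hd_t$, where $h\in SA(2)$ and $d_t$ is dilation by $e^t$. In these coordinates the measure $q$ is $q(h,t)\,dh\,dt$, for a smooth compactly supported function $q(h,t)$. For $\tau\in(0,1)$, discretize the scale:
$$q'=\tau\sum_{j\in\mathbb Z}\big(q(h,j\tau)\,dh\big)*\delta_{d_{j\tau}} .$$
We claim that for all $R\ge1$ and $x\in X$,
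$$\|\mu_{q'-q}[x]\|^2\le C/R+C(R\tau)^2. \tag{8}$$

Let $x_R$ be the convolution of $x$ with a fixed smooth probability bump rescaled to radius $1/R$, and put $z=x-x_R$. Then $x_R$ is supported in the disc of radius $2$, and
$$\|x_R\|\le1,\qquad\|\nabla x_R\|\le CR,\qquad|\hat z(\xi)|\le C|\xi|\,|\hat x(\xi)|/R .$$

*High frequencies.* The group $SL_2(\mathbb R)$ acts transitively on $\mathbb R^2\setminus\{0\}$ and preserves area. Hence the map $A\mapsto A^\top\xi$ sends Haar measure on a fixed compact set to a measure with density at most $C|\zeta|^{-2}$ at $\zeta$. For unit vectors $\xi$ this follows from compactness, and for other $\xi\ne0$ it follows by scaling.

Write $h=(A,b)$, so that $dh=dA\,db$. Apply Plancherel's identity in $b$ and then integrate in $A$. For $\|y\|\le1$ and $t$ in the bounded range where $q$ is nonzero, we get
$$\int q(h,t)\,|\langle hd_tz,y\rangle|^2\,dh\le C\int|\widehat{d_tz}(\zeta)|^2\,\frac{d\zeta}{|\zeta|^2}\le\frac C{R^2}.$$
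Both $q$ and $q'$ are mixtures of these slices with bounded total weight. Also,
$$\langle gx,g'x\rangle-\langle gx_R,g'x_R\rangle=\langle gz,g'x\rangle+\langle gx_R,g'z\rangle .$$
By the Cauchy–Schwarz inequality, replacing $x$ by $x_R$ in the double integral in (1), with $\sigma=q'-q$, changes it by at most $C/R$.

*Low frequencies.* After this replacement the double integral equals $\|\int\Phi(gx_R)\,d\sigma(g)\|^2$, where $\Phi(y)=(y^{\otimes j}/\sqrt{j!})_{j\ge0}$. The map $\Phi$ is bounded and Lipschitz on the unit ball. The derivative of $t\mapsto d_tx_R$ has norm $\|x_R+u\cdot\nabla x_R\|\le CR$. So
$$t\mapsto\int q(h,t)\,\Phi(hd_tx_R)\,dh$$
is compactly supported and $CR$-Lipschitz. Its Riemann sum of mesh $\tau$ has error at most $CR\tau$. This proves (8).

Take $R=\varepsilon^{-2}$ and $\tau=\varepsilon^3$. Apply Theorem 3.1 on $SA(2)$, with $\beta=1$, to each of the $O(1/\tau)$ nonzero slices $q(\cdot,j\tau)$. This gives a positive measure with $O(\varepsilon^{-6})$ atoms within $C\varepsilon$ of $q'$ in $\|\cdot\|_*$. Its mass is $1+O(\varepsilon)$. Normalizing it, using (8) and rescaling $\varepsilon$ proves (a).

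**(b)** Fix a smooth $f\ge0$ in $X$ with $\|f\|=\frac12$. Since $\int gf\,dq(g)\ne0$, (1) shows that
$$2c_q:=\|\mu_q[f]\|-e^{-\|f\|^2/2}>0 .$$
Let $\nu=\sum_j a_j\delta_{g_j}$ be a rule, and let $\Delta=\sup_{x\in X}\|\mu_\nu[x]-\mu_q[x]\|$. Write $g_j^{-1}(u)=\alpha_ju+\beta_j$.

Fix $\eta>0$. The subgroup of $\mathbb C^\times$ generated by $-1$ and the $\alpha_j$ is a finitely generated abelian group. The product of its torsion subgroup with a large box is a finite set $S=-S$ such that
$$|\alpha_jS\cap\alpha_lS|\ge(1-\eta)|S|\qquad\text{for all }j,l.$$
Define the real-valued images
$$x_t(u)=f(u)\,|S|^{-1/2}\sum_{\omega\in S}e^{it\,\mathrm{Re}(\omega u)} .$$
Let $t\to\infty$ along a sequence on which all of the finitely many phases $e^{it\,\mathrm{Re}(\omega\beta_j)}$ tend to $1$. By the Riemann–Lebesgue lemma, $\|x_t\|\to\|f\|$, so $x_t\in X$ for large $t$. For the same reason,
$$\langle g_jx_t,g_lx_t\rangle\to\langle g_jf,g_lf\rangle\,\frac{|\alpha_jS\cap\alpha_lS|}{|S|}.$$
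By (1), $\lim\|\mu_\nu[x_t]\|=\|\mu_\nu[f]\|+O(\eta)$.

Now draw $g,g'$ independently from $q$, and let $\alpha,\alpha'$ be the linear parts of their inverses. Their law has no atoms, so $\alpha S\cap\alpha'S=\emptyset$ almost surely. On this event $\langle gx_t,g'x_t\rangle\to0$. Dominated convergence in (1) gives $\|\mu_q[x_t]\|\to e^{-\|f\|^2/2}$. Therefore
$$\|\mu_q[f]\|-\Delta\le\|\mu_\nu[f]\|\le e^{-\|f\|^2/2}+\Delta+O(\eta).$$
Letting $\eta\to0$ gives $\Delta\ge c_q$. ∎
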